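# Exact versus Empirical Weights in Inductive Matrix Completion: Lower Bounds in Both Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

The adjusted trace norm of Ledent, Alves, Lei and Kloft takes its weights either from the sampling distribution or from the sample. We show that each choice can need nearly $d$ times more observations than the other, where $d$ is the dimension of the side information.

(1) For bounded Lipschitz losses, we determine the worst-case excess risk of the smoothed empirical version up to logarithms. Its sample complexity is $rd\min(\gamma,d)$, where $r$ is the rank parameter and $\gamma$ measures the spread of the feature norms. This improves the known bound $r(\gamma^3d+\gamma^4)$ and shows that $\gamma$ cannot be removed.

(2) We construct a noiseless rank-one problem with unit-norm features which the empirical version solves exactly from $O(d\log d)$ observations. On the same problem, the exact version has error $\Omega(\sqrt{d/N})$ for sample sizes $N$ up to order $d^2$, whatever the regularisation strength.

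(3) For a noiseless rank-one sign model with spherical features and uniform sampling, unsmoothed empirical weights succeed with $2d-1$ observations, whilst exact weights need at least $(6-o(1))d$.

## 1 Introduction

Inductive matrix completion (IMC) predicts a partially observed matrix by $XMY^\top$, where $X$ and $Y$ contain known features. Ledent et al. [1] proposed to regularise the trace norm of $M$ after rescaling by second moments of the features. With the true moments, $\widetilde O(rd)$ observations suffice under any sampling distribution.

Their work leaves the effect of estimating these moments unresolved. Their guarantee for estimated moments is worse by a polynomial in $\gamma$. In their synthetic experiments, however, estimated moments perform better than true ones, and their first open question asks for a rigorous explanation [1, Sec. J.2].

We prove that both effects occur and that both can be polynomially large.

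1. We find the optimal form of [1, Thm. 3.2], up to logarithms (Theorem 3.1 and Table 1). For large $\gamma$, the sample complexity returns to $rd^2$.
2. We show that exact weights can need order $d^2$ observations for a recovery that empirical weights achieve with $O(d\log d)$, even when $\gamma=1$ (Theorem 3.3). For large $\gamma$ the roles can be reversed (Proposition 3.2).
3. We exhibit an advantage of a factor of at least three under uniform sampling (Theorem 3.4).
4. Without side information, for rank-one sign matrices and unsmoothed weights, the advantage is at most logarithmic (Proposition 3.5).

**Table 1.** Observations needed for excess risk $\epsilon$, ignoring constants and logarithms.

| Weights | Upper bound | Matching lower bound proved here |
|---|---|---|
| Exact | $rd/\epsilon^2$ [1] | |
| Empirical, previously | $r(\gamma^3d+\gamma^4)/\epsilon^2$ [1] | |
| Empirical, Theorem 3.1 | $rd\min(\gamma,d)/\epsilon^2$ | yes |
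| Empirical with radius enlarged by a constant factor, Theorem 3.1 | $rd/\epsilon^2+\min(d\sqrt{r\gamma}/\epsilon,\ rd^2/\epsilon^2)$ | yes |

## 2 Related work

**Weighted trace norms.** Weighting was introduced in [3]. Apart from [1], the closest work is that of Foygel et al. [2], who prove the same guarantee for smoothed exact and empirical weights in ordinary matrix completion. They also suggest that empirical weights are preferable. Their evidence consists of simulations and a transductive upper bound which saves a factor $\sqrt{\log n}$. We know of no earlier polynomial separation between the two weightings, and of no lower bound involving $\gamma$.

**Recovery in IMC.** Guarantees for exact or noisy recovery appear in [4, 5, 6]. These do not address the comparison studied here.

**Borrowed ideas.** Our upper bound refines the argument of [2, 1], which shrinks a comparator until it enters the empirical class. Lemma B.1 is a form of the classical fact that canonical correlations are at most one. Whitening by the sample covariance is also used in positive semidefinite matrix recovery, for instance in [7]. Perturbing the identity by a random adjacency matrix is familiar from work on the Lovász theta function [8]. Proposition 3.5 adapts the combination of cut counting and Hall's theorem in [9].

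## 3 Main results

**Notation.** Let $X\in\mathbb R^{m\times d}$ and $Y\in\mathbb R^{n\times d}$ have nonzero rows $x_i,y_j$. An observation consists of a pair $(x,y)=(x_i,y_j)$, with $(i,j)\sim p$, and a label. We draw $N$ independent observations and write $\widehat{\mathbb E}$ for the sample average. A matrix $M$ predicts $x^\top My$. Its risk and empirical risk are $l(M)$ and $\hat l(M)$. Set

$$w=\|x\|^2\|y\|^2,\qquad \Gamma=\mathbb Ew,\qquad \gamma=\frac{\max_i\|x_i\|^2\max_j\|y_j\|^2}{\min_i\|x_i\|^2\min_j\|y_j\|^2}.$$

For a smoothing parameter $\alpha\in(0,1]$, define

$$\widetilde L=\alpha\,\mathbb E[\|y\|^2xx^\top]+(1-\alpha)\tfrac{\Gamma}{d}I,\qquad \widetilde R=\alpha\,\mathbb E[\|x\|^2yy^\top]+(1-\alpha)\tfrac{\Gamma}{d}I.$$

Replacing $\mathbb E$ by $\widehat{\mathbb E}$ throughout, as in [1, Eq. (E.4)], gives $\widehat\Gamma,\check L,\check R$. The two regularisers are

$$\|M\|_{\rm ex}=\|\widetilde L^{1/2}M\widetilde R^{1/2}\|_*,\qquad \|M\|_{\rm em}=\|\check L^{1/2}M\check R^{1/2}\|_*.$$

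The corresponding classes are $\widetilde{\mathcal F}_r=\{\|M\|_{\rm ex}\le\sqrt r\,\Gamma\}$ and $\check{\mathcal F}_r=\{\|M\|_{\rm em}\le\sqrt r\,\widehat\Gamma\}$. The theorems of [1] take $\alpha=1/2$, and $\alpha=1$ means no smoothing.

We repeatedly use the standard identity, valid for $L,R\succ0$,

$$\|L^{1/2}MR^{1/2}\|_*=\min_{UV^\top=M}\tfrac12\left[\operatorname{Tr}(U^\top LU)+\operatorname{Tr}(V^\top RV)\right].\tag{1}$$

In particular, the left side is monotone in $L$ and $R$. The letters $c,C$ denote positive constants whose values may change.

In a noiseless problem, an *interpolant* is a matrix that fits every observation. A norm *recovers* the ground truth $M_*$ if $M_*$ is the unique interpolant of minimum norm.

A *regularised estimate* is any matrix whose norm is at most the minimum norm of an interpolant. For any nonnegative loss that vanishes on correct predictions, this includes every minimiser of $\hat l(M)+\lambda\|M\|$, however $\lambda>0$ is chosen. It also includes the least-norm empirical risk minimisers in any norm ball.

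### 3.1 Lower bounds for empirical weights

Let $\alpha=1/2$, and normalise the largest row norms of $X$ and $Y$ to one. Let $\check M$ minimise $\hat l$ over $\check{\mathcal F}_{(1+\eta)^2r}$, where $\eta\ge0$ allows an enlarged radius. Define

$$\Delta_\eta=\sup\Big[\mathbb E\,l(\check M)-\min_{M\in\widetilde{\mathcal F}_r}l(M)\Big].$$

The supremum is over all instances with norm ratio at most $\gamma$, all $1$-Lipschitz losses with values in $[0,1]$, and all choices of minimiser. In this notation, [1, Thm. 3.2] gives $\Delta_0=\widetilde O\big(\sqrt{r(\gamma^3d+\gamma^4)/N}\big)$.

**Theorem 3.1.** *Let $K\ge1$, $0\le\eta\le K$ and $1\le r\le d$. Set*

$$\Phi=1+\min\Big\{\gamma,\ d,\ \frac{\gamma d}{\eta^2N}\Big\},$$

*omitting the last term if $\eta=0$. With constants depending only on $K$,*

$$c\min\Big\{1,\sqrt{\frac{rd\,\Phi}{N}}\Big\}\le\Delta_\eta\le C\sqrt{\frac{rd\,\Phi\log(2dN)}{N}}.$$

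*If $N\ge2d$ and $\Phi\ge C$, the lower bound holds even for the best element of $\check{\mathcal F}_{(1+\eta)^2r}$, on a noiseless instance with a rank-one ground truth in $\widetilde{\mathcal F}_r$.*

As in [1, Thm. 3.2], the radius parameter is fixed in advance and the entries of the ground truth may be large. The next result allows arbitrary tuning and has bounded labels, but uses rare features of large norm.

**Proposition 3.2.** *Let $\alpha=1/2$ and $d\ge C$. There is a noiseless rank-one instance, with labels in $\{0,1\}$ and $\gamma\le d^4$, with the following property. If $Cd\log d\le N\le cd^2$, then with probability at least $1-1/d$, the norm $\|\cdot\|_{\rm ex}$ recovers $M_*$, whilst every $\|\cdot\|_{\rm em}$-regularised estimate has mean absolute error at least $1/5$.*

### 3.2 Lower bounds for exact weights

**Theorem 3.3.** *Let $\alpha\in(0,1]$ and let $d\ge C$ be odd. There is a noiseless instance with $O(d^2)$ unit-norm feature vectors, in which $M_*$ has rank one, $\|M_*\|_{\rm ex}=1$, and $XM_*Y^\top$ is the all-ones matrix, with the following property. If $Cd\log d\le N\le cd^2$, then with probability at least $1-1/d$:*

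*(a) $\|\cdot\|_{\rm em}$ recovers $M_*$;*

*(b) every $\|\cdot\|_{\rm ex}$-regularised estimate $M$ satisfies*

$$\mathbb E_{p}\min\{1,|x^\top My-1|\}\ge c\,\alpha\sqrt{d/N}.$$

*The constants are absolute.*

**Remark.** For $\alpha=1/2$, part (b) matches the upper bound of [1, Prop. 3.3] up to $\sqrt{\log d}$. The scale $d^2$ is the one at which regularisation becomes unnecessary. Indeed, among $N+1$ matrices $xy^\top$, at most $d^2$ lie outside the span of the others. Hence any interpolant predicts a fresh entry exactly with probability at least $1-d^2/(N+1)$.

Next consider uniform sampling from a continuum of rows and columns. Let $x=(s,g)/\sqrt d$, where $s$ is a uniform sign and $g$ is independent and uniform on the sphere of radius $\sqrt{d-1}$ in $\mathbb R^{d-1}$. Let $y=(t,h)/\sqrt d$ be an independent copy, and let the label be $st$. Here $\|M\|_{\rm ex}=\|M\|_*/d$ for every $\alpha$.

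**Theorem 3.4.** *In this model:*

*(a) if $\alpha=1$, $d\ge3$ and $N\ge2d-1$, then $\|\cdot\|_{\rm em}$ recovers $M_*$ almost surely;*

*(b) if $\epsilon>0$ is fixed and $N\le(6-\epsilon)d$, the probability that $\|\cdot\|_{\rm ex}$ recovers $M_*$ tends to zero as $d\to\infty$.*

The number $2d-1$ is the number of degrees of freedom of a rank-one matrix. Our last result shows that side information is essential to the polynomial gap in Theorem 3.3, at least when $\alpha=1$.

**Proposition 3.5.** *Let $X=Y=I_d$ with $d\ge2$, let $\alpha=1$, and observe a rank-one sign matrix without noise. Let $\phi>0$ be the minimum cut of the bipartite graph with edge weights $p$. If $N\ge C\log(d)/\phi$, then $\|\cdot\|_{\rm ex}$ recovers the matrix with probability at least $1-1/d$. If $N\le1/(2\phi)$, then with probability at least $1/2$ neither norm recovers it.*

## 4 Conclusion

Neither weighting dominates the other. Theorem 3.1 settles the dependence on $\gamma$ in the guarantee of [1], up to logarithms. Theorems 3.3 and 3.4 identify a reason why empirical weights can be better: the sample itself can certify that the ground truth is optimal. These two theorems concern noiseless rank-one sign matrices. They do not cover the higher-rank Gaussian model used in the experiments of [1], for which the question remains open.

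## A Proof of Theorem 3.1

**Preliminary discussion.** A few observations with long feature vectors can determine the weights, whilst observations with short feature vectors determine the risk. A chance excess of the former forces the predictions on the latter to shrink. Both halves of the proof quantify this effect.

### A.1 Lower bound

**The baseline.** We first recall the standard bound $c\min\{1,\sqrt{rd/N}\}$. Take $X=Y=I_d$ and uniform $p$, so that $\widetilde{\mathcal F}_r$ contains every sign matrix of rank at most $r$. Divide the columns into $\lfloor r\rfloor$ nearly equal groups. Each cell, consisting of one row and one group, has probability at most $4/(rd)$.

Give each cell an independent uniform sign $\sigma$ and labels $t\in\{\pm1\}$ of mean $\beta\sigma$, where $\beta=c\min\{1,\sqrt{rd/N}\}$. Under the loss $\min\{1,|z-t|/2\}$, the prediction $\sigma$ is optimal, and a prediction $z$ with $z\sigma\le0$ costs at least $\beta/2$ more. Flipping one sign changes the law of the sample by at most $CN\beta^2/(rd)$ in Kullback–Leibler divergence. This is at most $1/2$ in total variation when $c$ is small. Every learner therefore has average excess risk at least $\beta/8$.

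This proves the lower bound when $N<2d$ or $\Phi<C$. From now on $N\ge2d$, and $\Phi$, hence also $d$, is large.

**The construction.** Set

$$k=\max\Big\{1,\min\Big(\frac N{2d},\eta^{-2}\Big)\Big\},\qquad \tau=k^{-1/2},\qquad \pi=\frac{kd}N,\qquad \varphi=\min\{\pi\gamma,d/2\}.$$

Then $\pi\le1/2$, $\eta\le K\tau$ and $\varphi\ge(\Phi-1)/2\ge1$. Put $s=\pi/\varphi\in[1/\gamma,\pi]$ and $\rho^2=\varphi/d$, so that $s\rho^2=\pi/d$.

Let $X=Y$ have rows $e_1,\dots,e_d$ and

$$x_\pm=s^{1/4}\big(\rho e_1\pm\sqrt{1-\rho^2}\,e_2\big).$$

The norm ratio is $1/s\le\gamma$. Each pair $(e_j,e_j)$ has probability $\pi/d$. Each of the four pairs in $\{x_+,x_-\}^2$ has probability $(1-\pi)/4$.

We have $\Gamma=\pi+(1-\pi)s$, so $a:=\pi(2-\pi)/\Gamma$ lies in $[1,2]$. Moreover, $\widetilde L_{11}=\widetilde R_{11}=\Gamma(1+a)/(2d)$. Take the truncated absolute loss and the noiseless ground truth

$$M_*=m_*e_1e_1^\top,\qquad m_*=\frac{2d\sqrt r}{1+a}\ge\tfrac23d\sqrt r.$$

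It satisfies $\|M_*\|_{\rm ex}=\sqrt r\,\Gamma$ and $l(M_*)=0$.

**An event of constant probability.** Let $A=8K+11$. Let $n_1$ count the observations of $(e_1,e_1)$. It is binomial with mean $k\ge1$ and success probability at most $1/d$.

For large $d$, we have $\mathbb P(n_1\ge(1+A\tau)k)\ge c(K)$. Otherwise these probabilities would tend to zero along a sequence with $d\to\infty$. Along a subsequence, $(n_1-k)/\sqrt k$ converges to a standardised Poisson or Gaussian variable. Both exceed $A$ with positive probability, a contradiction.

By Chebyshev's inequality, $\widehat\Gamma\le(1+\tau)\Gamma$ fails with probability at most $k/(N\Gamma)\le1/d$. Likewise, each of the four events $x=x_\pm$, $y=x_\pm$ occurs at least $N(1-\pi-\tau)/2$ times, except with probability at most $k/N\le1/(2d)$. For large $d$, all these conditions hold together with probability at least $c(K)/2$. We work on this event.

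**The empirical class excludes every good predictor.** For any vector $v$,

$$(v^\top x_+)^2+(v^\top x_-)^2\ge2\sqrt s\,\rho^2v_1^2.$$

It follows that

$$\check L\succeq\frac{\pi(2-\pi+(A-1)\tau)+\widehat\Gamma}{2d}\,e_1e_1^\top.$$

Since $\tau\le1$,

$$\pi(2-\pi+(A-1)\tau)\ge a\widehat\Gamma\,\frac{1+(A-1)\tau/2}{1+\tau}\ge a\widehat\Gamma\Big(1+\frac{(A-3)\tau}4\Big).$$

Using $a\ge1$, we obtain $\check L\succeq\lambda e_1e_1^\top$ with $\lambda=(1+(K+1)\tau)\sqrt r\,\widehat\Gamma/m_*$. The same holds for $\check R$. By (1), $\|M\|_{\rm em}\ge\lambda|M_{11}|$. Thus every $M\in\check{\mathcal F}_{(1+\eta)^2r}$ satisfies

$$M_{11}\le m_*\frac{1+K\tau}{1+(K+1)\tau}\le m_*\Big(1-\frac\tau{K+2}\Big).$$

The average of $x^\top(M_*-M)y$ over the four short pairs is therefore

$$\sqrt s\,\rho^2(m_*-M_{11})\ge\frac{2}{3(K+2)}\sqrt{\frac{rd\varphi}N}.$$

One of these pairs has at least this error, and its probability is at least $1/8$. This proves both assertions about the lower bound. ∎

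### A.2 Upper bound

Since $\Delta_\eta\le1$, we may assume $N\ge Cd\log(2dN)$. Recall that $1/\gamma\le w\le1$.

**Estimation error.** Let $L_0=\mathbb E[\|y\|^2xx^\top]+I/d$, with empirical version $\widehat L_0$. Define $R_0$ and $\widehat R_0$ symmetrically. The matrix $L_0^{-1/2}(\|y\|^2xx^\top+I/d)L_0^{-1/2}$ has mean $I$ and norm at most $d+1$. By Lemma E.1, with probability at least $1-2/N$, we have $\widehat L_0\succeq L_0/2$ and $\widehat R_0\succeq R_0/2$.

As $\widehat\Gamma\le1$, this gives $\check L\succeq\widehat\Gamma L_0/4$ and $\check R\succeq\widehat\Gamma R_0/4$. Hence

$$\check{\mathcal F}_{(1+\eta)^2r}\subseteq\mathcal H:=\{M:\|L_0^{1/2}MR_0^{1/2}\|_*\le4(1+K)\sqrt r\}.\tag{A.1}$$

The matrix $Z=L_0^{-1/2}xy^\top R_0^{-1/2}$ satisfies $\|Z\|\le d$, $\mathbb EZZ^\top\preceq dI$ and $\mathbb EZ^\top Z\preceq dI$. Symmetrisation, contraction, trace-norm duality and Lemma E.2 give

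$$\mathbb E\sup_{\mathcal H}|l-\hat l|\le C\sqrt{rd\log(2d)/N}.\tag{A.2}$$

**Approximation error.** Let $M_*$ minimise $l$ over $\widetilde{\mathcal F}_r$, and let $M_*=UV^\top$ attain (1) for $\widetilde L,\widetilde R$. Both matrices dominate $\Gamma I/(2d)$, so $T:=\|U\|_{\rm Fr}^2+\|V\|_{\rm Fr}^2\le4d\sqrt r$. Define

$$\psi=\tfrac14\big[\|y\|^2\|U^\top x\|^2+\|x\|^2\|V^\top y\|^2+wT/d\big].$$

Then

$$\mathbb E\psi\le\sqrt r\,\Gamma,\qquad \|M_*\|_{\rm em}\le\widehat{\mathbb E}\psi,\qquad 0\le\psi\le2d\sqrt r\,w,\qquad |x^\top M_*y|\le\frac{2\psi}{\sqrt w}.$$

These imply $\mathbb E|x^\top M_*y|\le2\sqrt{\gamma r}\,\Gamma$ and $\mathbb E(x^\top M_*y)^2\le8rd\Gamma$. Consequently,

$$\mathbb E|x^\top M_*y|\le3\sqrt{r\Gamma\min(\gamma\Gamma,d)}.$$

Put $P=\widehat{\mathbb E}\psi/(\sqrt r\,\Gamma)$, $Q=\widehat\Gamma/\Gamma$ and $\theta=\min\{1,(1+\eta)Q/P\}$. Then $\theta M_*$ belongs to the empirical class, and $1-\theta\le(P-1)_++(1-Q)_+$.

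Both $P$ and $Q$ are averages of independent variables in $[0,2d/\Gamma]$, with $\mathbb EP\le1=\mathbb EQ$. Their variances are at most $2d/(N\Gamma)$, so $\mathbb E(1-\theta)\le3\sqrt{d/(N\Gamma)}$. The Lipschitz property yields

$$\mathbb E|l(\theta M_*)-l(M_*)|\le9\sqrt{rd\min(\gamma\Gamma,d)/N}.\tag{A.3}$$

If $\eta^2N\Gamma\le Cd\log(2N)$, then $\min(\gamma\Gamma,d)\le C\Phi\log(2N)$, and (A.3) is the bound we need.

Otherwise, set $\eta'=\eta/(K+2)$. Chernoff's inequality gives $P\le1+\eta'$ and $Q\ge1-\eta'$, except with probability at most $2e^{-\eta'^2N\Gamma/(6d)}\le1/N$. These inequalities force $\theta=1$, so the left side of (A.3) is at most $1/N$.

Finally, on the event (A.1), $l(\check M)\le l(\theta M_*)+2\sup_{\mathcal H}|l-\hat l|$. Taking expectations and using (A.2) completes the proof. ∎

## B Proof of Theorem 3.3

**Preliminary discussion.** A rank-one sign pattern is optimal whenever the weights are the second moments of a distribution *on the observed entries*. For unit-norm features, unsmoothed empirical weights always have this property. We arrange for smoothed ones to have it too. Exact weights also charge for unobserved entries, so an interpolant can lower its norm by underpredicting those entries.

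**Lemma B.1.** *Let $M_*=uv^\top$ be observed without noise. Let $\mu$ be a probability measure on observed pairs, with $u^\top x,v^\top y\in\{\pm1\}$ on its support. Suppose that $L=\mathbb E_\mu xx^\top$ and $R=\mathbb E_\mu yy^\top$ are positive definite. Suppose also that the only solutions $(a,b)$ of*

$$(u^\top x)(a^\top x)=(v^\top y)(b^\top y)\quad\text{for all }(x,y)\in\operatorname{supp}\mu\tag{B.1}$$

*are multiples of $(u,v)$. Then the norm $\|L^{1/2}MR^{1/2}\|_*$ recovers $M_*$.*

*Proof.* The norm of $M_*$ is one. Let $M=UV^\top$ be an interpolant, factorised optimally in (1). On the support of $\mu$, we have $(u^\top x)(v^\top y)\,x^\top My=1$. Thus

$$\|L^{1/2}MR^{1/2}\|_*-1=\tfrac12\,\mathbb E_\mu\big\|(u^\top x)U^\top x-(v^\top y)V^\top y\big\|^2\ge0.$$

Equality forces each pair of corresponding columns of $U,V$ to solve (B.1). Then $M$ is a multiple of $uv^\top$, and interpolation gives $M=M_*$. ∎

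*Proof of Theorem 3.3.* Write $d=2h+1$ and take an orthonormal basis $e_0,e_1,\dots,e_h,f_1,\dots,f_h$. For a unit vector $z\perp e_0$, define the unit feature vector

$$x(z)=\frac{e_0+\sqrt{2h}\,z}{\sqrt d}.$$

The matrix $M_*=d\,e_0e_0^\top$ predicts $1$ on every pair $(x(z),x(z'))$.

Let $z_i(\omega)=\cos\omega\,e_i+\sin\omega\,f_i$ and $\theta=\sqrt\alpha\,d^{-1/4}$. We draw $(z,z')$ from one of three families, uniformly within each. Here $\omega$ ranges over $\{\pm\pi/4,\pm3\pi/4\}$.

| Family | Probability | Pairs $(z,z')$ |
|---|---|---|
| Frame | $1/4$ | $(z_i(\omega),z_i(\omega))$, $i\le h$ |
| Twist | $1/4$ | $(z_i(\omega-\theta/2),z_i(\omega+\theta/2))$, $i\le h$ |
| Edge | $1/2$ | $z=z'=\pm(e_i+e_j)/\sqrt2$, $1\le i<j\le h$ |

In the first two families, each of $z,z'$ has mean zero and second moment $I/(2h)$. In particular, the uniform distribution $\nu$ on frame pairs satisfies $\mathbb E_\nu xx^\top=\mathbb E_\nu yy^\top=I/d$.

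Let $\hat p$ be the empirical distribution. Then $\widetilde L,\widetilde R$ are the second moments of $\bar p$, and $\check L,\check R$ are those of $\mu$, where

$$\bar p=\alpha p+(1-\alpha)\nu,\qquad \mu=\alpha\hat p+(1-\alpha)\nu.$$

**Part (a).** Except with probability $8he^{-N/(16h)}$, all frame and twist pairs are observed. Then $\mu$ is supported on observed pairs, and its support contains both families.

Take $u=v=\sqrt d\,e_0$. The frame features span $\mathbb R^d$, so $\check L,\check R\succ0$ and (B.1) forces $a=b$. The twist pairs then make $a$ orthogonal to every vector

$$z_i(\omega+\theta/2)-z_i(\omega-\theta/2)=2\sin(\theta/2)\,z_i(\omega+\pi/2).$$

These vectors span $e_0^\perp$, so Lemma B.1 applies.

**Part (b), step 1: a graph containing the observations.** The observed edge pairs define a graph on $[h]$ with at most $N$ edges. Given its size, this graph is uniformly distributed.

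Let $q=2N/\binom h2\le1/4$. An Erdős–Rényi graph $G(h,q)$ has between $N$ and $4N$ edges, except with probability $2e^{-N/4}$. Couple the two graphs by taking initial segments of one uniformly random ordering of all edges. By Lemma E.3, except with probability $2e^{-N/4}+h^{-2}$, the observed graph is contained in a graph of density at most $1/2$ whose adjacency matrix satisfies

$$A\succeq-C_1\sqrt{N/d}\;I.$$

Here $C_1\ge1$ is absolute, and we used $\mathbb EA\succeq-I$.

**Step 2: a competing interpolant.** Put $\beta=\sqrt{d/N}/(4C_1)$ and $\kappa=\tan(\theta/2)$. On the span of $e_1,\dots,e_h,f_1,\dots,f_h$, define

$$S=\big((1-\beta)I+\beta A\big)\oplus(1+\beta)I,\qquad J=\sum_{i=1}^h(e_if_i^\top-f_ie_i^\top),\qquad B=S+\kappa J.$$

Then $S\succeq I/2$ and $\operatorname{Tr}S=2h$. The matrix $M_0=\frac d{2h}(0\oplus B)$ predicts $z^\top Bz'$.

On an edge pair this prediction is $1-\beta+\beta A_{ij}$, which equals $1$ if the pair was observed. Within a plane,

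$$z_i(a)^\top Bz_i(b)=\cos(b-a)-\beta\cos(a+b)+\kappa\sin(b-a).$$

Since $\cos2\omega=0$ and $\cos\theta+\kappa\sin\theta=1$, this equals $1$ on all frame and twist pairs. Thus $M_0$ is an interpolant.

**Step 3: its norm.** Factorise $B=S^{1/2}(B^\top S^{-1/2})^\top$. As $J$ is antisymmetric and orthogonal,

$$B^\top S^{-1}B=S+\kappa^2J^\top S^{-1}J\preceq S+2\kappa^2I.$$

Identity (1) now gives

$$\|M_0\|_{\rm ex}\le\tfrac12\,\mathbb E_{\bar p}\big[z^\top Sz+z'^\top Sz'\big]+\kappa^2.\tag{B.2}$$

On the frame and twist families, both quadratic forms have mean $\operatorname{Tr}S/(2h)=1$. On the edge family, which has $\bar p$-mass $\alpha/2$, their mean is at most $1-\beta/2$. If $N\le d^2/(32C_1)^2$, then $\kappa^2\le\alpha/\sqrt d\le\alpha\beta/8$. Hence

$$\|M_0\|_{\rm ex}\le1-\alpha\beta/8.$$

**Step 4: a smaller norm forces error.** Let $M$ be a regularised estimate and write $f=x^\top My$. By (1),

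$$\mathbb E_{\bar p}|f|\le\|M\|_{\rm ex}\le1-\alpha\beta/8.$$

Since $\min\{1,|f-1|\}\ge1-|f|$, the risk under $\bar p$ is at least $\alpha\beta/8$. As $\bar p\le4p$, the risk under $p$ is at least $\alpha\beta/32$. The failure probabilities above sum to at most $1/d$. ∎

**Remark.** The unadjusted trace norm succeeds on this instance, by Lemma B.1. For $\alpha=1$, a small change makes it fail as well. Use the angles $\pm\pi/3,\pm2\pi/3$, replace the second block of $S$ by $(1+\beta/3)I$, and take $\kappa=(1-\beta/3)\tan(\theta/2)$.

The frame predictions remain $1$, and the twist predictions are $1-2(1-\beta/3)\sin^2(\theta/2)+\kappa\sin\theta=1$. In (B.2), the twist family has mean $1-\beta(1-\cos\theta)/3\le1$. Both conclusions therefore persist, and now $\|M_0\|_*\le d(1-\beta/3+\kappa^2)<\|M_*\|_*$.

## C Proof of Theorem 3.4

Replacing $(x,y)$ by $(sx,ty)$ and the label by $1$ changes neither the weights nor the interpolants. We may thus assume $s=t=1$. Write $k=d-1$ and $M_*=d\,e_0e_0^\top$.

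**Part (a).** Equation (B.1) reads $(a_0-b_0)+a'^\top g-b'^\top h=0$, where $a=(a_0,a')$ and $b=(b_0,b')$. Every proper subspace of $\mathbb R^{2d-1}$ contains $(1,g,-h)$ with probability zero. Hence $2d-1$ observations almost surely force $a'=b'=0$ and $a_0=b_0$. They also make $\check L,\check R$ positive definite. Apply Lemma B.1 with $\mu=\hat p$.

**Part (b).** Removing observations cannot help recovery, so assume $\epsilon<1$ and $N=\lfloor(6-\epsilon)d\rfloor$. Let $G,H\in\mathbb R^{N\times k}$ have rows $g_o,h_o$.

If $M_*$ is optimal, some subgradient of the trace norm at $M_*$ lies in the span of the observed matrices $xy^\top$. Thus there is $\lambda\in\mathbb R^N$ with

$$\mathbf 1^\top\lambda=1,\qquad G^\top\lambda=H^\top\lambda=0,\qquad \|W\|\le1,\quad\text{where }W=G^\top\operatorname{diag}(\lambda)H.\tag{C.1}$$

We exclude all such $\lambda$ simultaneously. Every event used below has probability tending to one.

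Realise $G,H$ by normalising the rows of standard Gaussian matrices $\bar G,\bar H$. All normalising factors are $1+o(1)$, uniformly. All singular values of $[\bar G,\bar H]$ lie between $c\sqrt d$ and $C\sqrt d$.

*Step 1: $\lambda$ is long.* By (C.1), $\|[\bar G,\bar H]^\top\lambda\|=o(\sqrt d)\|\lambda\|$. If $\Pi$ projects onto the column space of $[\bar G,\bar H]$, it follows that $\|\Pi\lambda\|=o(\|\lambda\|)$. This space is uniformly distributed of dimension $2k$, so $\|(I-\Pi)\mathbf 1\|^2=(1+o(1))(N-2k)$. From $\mathbf 1^\top\lambda=1$ we get

$$\|\lambda\|\ge(1-o(1))/\sqrt{N-2k}.\tag{C.2}$$

*Step 2: $\lambda$ is spread out.* Concentration on the sphere gives $|\langle g_o,g_{o'}\rangle\langle h_o,h_{o'}\rangle|\le Ck\log d$ for all $o\ne o'$. Also,

$$k\ge|g_o^\top Wh_o|=\Big|k^2\lambda_o+\sum_{o'\ne o}\lambda_{o'}\langle g_o,g_{o'}\rangle\langle h_o,h_{o'}\rangle\Big|.$$

The Cauchy–Schwarz inequality and (C.2) yield $\|\lambda\|_\infty\le C\|\lambda\|\log(d)/\sqrt d$.

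*Step 3: such vectors give a large spectral norm.* Fix a small $\delta>0$. We claim that

$$\|\bar G^\top\operatorname{diag}(\xi)H\|\ge(2-\delta)\sqrt k\tag{C.3}$$

for all unit vectors $\xi$ with $\|\xi\|_\infty\le C\log(d)/\sqrt d$.

Let $F$ denote the root mean square of the largest $j=\lceil\beta k\rceil$ singular values of a matrix. By the Marchenko–Pastur law, we can fix $\beta>0$ so that $\mathbb EF(Z)^2\ge(2-\delta/4)^2k$ for large $k$, where $Z$ is a $k\times k$ standard Gaussian matrix.

Condition on $H$, with $\|H\|\le C\sqrt d$, and fix $\xi$. The matrix in (C.3) has the law of $Z\Sigma^{1/2}$, where $\Sigma=H^\top\operatorname{diag}(\xi)^2H$ has trace $k$. The quantity $\mathbb EF(Z\Sigma^{1/2})^2$ is the expected average of the top $j$ eigenvalues of $Z\Sigma Z^\top$. It is convex in $\Sigma$ and invariant under orthogonal conjugation. Averaging over conjugations shows that it is at least $\mathbb EF(Z)^2$.

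As a function of $\bar G$, the quantity $F(\bar G^\top\operatorname{diag}(\xi)H)$ has Lipschitz constant at most $\|\xi\|_\infty\|H\|/\sqrt j=O(\log(d)/\sqrt d)$. By Gaussian concentration, it falls below $(2-\delta/2)\sqrt k$ with probability at most $e^{-cd^2/\log^2d}$.

Take a union bound over a $1/d$-net of the admissible $\xi$, of size $e^{O(d\log d)}$. Passing to the net changes the spectral norm by at most $\|\bar G\|\|H\|/d=O(1)$. This proves (C.3).

Finally, absorb the row normalisations of $G$ into $\lambda$ and apply (C.3). Together with (C.2), this gives

$$\|W\|\ge\frac{2-\delta-o(1)}{\sqrt{4-\epsilon}}.$$

For small $\delta$, this contradicts (C.1). ∎

## D Proof of Propositions 3.2 and 3.5

*Proof of Proposition 3.2.* Let $h=d-1$, take an orthonormal basis $e_1,\dots,e_h,f$, and put $u=h^{-1/2}\sum_ie_i$ and $M_*=h\,uu^\top$. Let $p_0$ be the equal mixture of four distributions:

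- the uniform distribution on all pairs $(e_i,e_j)$;
- the uniform distribution on the cycle pairs $(e_i,e_i)$ and $(e_i,e_{i+1})$, with indices modulo $h$;
- the point mass at $(u,f)$;
- the point mass at $(f,u)$.

Write $I_h=I-ff^\top$. Both second moments of $p_0$ equal $I_h/(2h)+(uu^\top+ff^\top)/4$. Adding

$$D=(I_h-uu^\top)/4+ff^\top/(2h)$$

to them gives a multiple of $I$.

With probability $1-d^{-3}$, sample from $p_0$. Otherwise sample $(Tv,Tv)$, where $T^4=(d^3-1)\operatorname{Tr}D\le d^4$ and $v$ is drawn from an orthonormal eigenbasis of $D$ with probability proportional to its eigenvalue. Such $v$ are orthogonal to $u$. Thus all labels are $0$ or $1$, $\gamma=T^4$, and $\|\cdot\|_{\rm ex}$ is a multiple of the trace norm.

By Chernoff's inequality and a union bound, the following all hold with probability at least $1-1/d$:

- no pair $(Tv,Tv)$ is observed, and every cycle pair is observed;
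- each of $(u,f)$ and $(f,u)$ has frequency at least $1/8$;
- each $e_i$ has frequency at most $1/h$ on either side.

*Exact weights.* Apply Lemma B.1 to the upper left $h\times h$ block, with $\mu$ uniform on the cycle. This block of any interpolant has trace norm at least $h$, with equality only if it is the all-ones matrix. In that case, any further nonzero entry gives $\|M\|_*\ge\|M\|_{\rm Fr}>h$. Hence $M_*$ is recovered.

*Empirical weights.* We have

$$uu^\top/16\preceq\check L,\check R\preceq I/h+uu^\top+ff^\top.$$

Let $Z$ vanish outside the upper left block and equal $1$ at the observed positions in it. Give the other entries of the block a common value in $[-1,0]$ such that $u^\top Zu=0$. This is possible because $N\le h^2/2$.

The matrix $Z$ is an interpolant. With $P=I-uu^\top$, we have $Z=PZP+uu^\top ZP+PZuu^\top$, so

$$\|Z\|_{\rm em}\le\|Z\|_*/h+2\sqrt{2/h}\,\|Z\|_{\rm Fr}\le4\sqrt h.$$

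By (1), every regularised estimate therefore has $|u^\top Mu|\le64\sqrt h$. Its average prediction over the pairs $(e_i,e_j)$ is $u^\top Mu/h\le64/\sqrt h$. Its mean absolute error is at least $(1-d^{-3})(1-64/\sqrt h)/4\ge1/5$. ∎

*Proof of Proposition 3.5.* A set $A$ of rows and a set $B$ of columns define a cut of weight $p(A\times B^c)+p(A^c\times B)$. Suppose that $N\ge C\log(d)/\phi$. By Lemma E.4, except with probability

$$\sum_{t\ge1}2(2d)^{2t+2}e^{-Nt\phi/2}\le1/d,$$

the set $A\times B^c$ contains an observation for every nontrivial cut with $p(A\times B^c)\ge p(A^c\times B)$. In particular, the observed graph is connected.

Let $A$ be nonempty, and let $B$ be its neighbourhood in the observed graph. If $B\ne[d]$, then $p(A\times B^c)<p(A^c\times B)$. Equivalently, the row marginal of $A$ is strictly smaller than the column marginal of $B$.

For small $\epsilon>0$, the weighted form of Hall's theorem therefore gives a nonnegative measure on observed entries with the marginals of $p-\epsilon\hat p$. Adding $\epsilon\hat p$ gives a probability measure $\mu$ with connected support and the marginals of $p$. Lemma B.1 proves recovery.

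If $N\le1/(2\phi)$, a fixed minimum cut contains no observation with probability at least $1/2$. Flipping the signs of the rows and columns on one side then gives a different interpolant with the same value of both regularisers. ∎

## E Low-level lemmas

The following results are known. The standard facts about Gaussian and spherical vectors used in Section C can be found in [13].

**Lemma E.1** (matrix Chernoff inequality [10]). *Let $Z_1,\dots,Z_N$ be i.i.d. positive semidefinite $d\times d$ matrices with mean $I$ and norm at most $B$. Their average dominates $I/2$ with probability at least $1-de^{-N/(8B)}$.*

**Lemma E.2** (matrix Bernstein inequality [10], [1, Prop. F.4]). *Let $Z_1,\dots,Z_N$ be i.i.d. centred $d\times d$ matrices with $\|Z_1\|\le B$ and $\mathbb EZ_1Z_1^\top,\ \mathbb EZ_1^\top Z_1\preceq vI$. Then*

$$\mathbb E\Big\|\sum_oZ_o\Big\|\le C\big(\sqrt{Nv\log(2d)}+B\log(2d)\big).$$

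**Lemma E.3** ([11, Thm. 5.2]). *If $hq\ge\log h$, the adjacency matrix of $G(h,q)$ satisfies $\|A-\mathbb EA\|\le C\sqrt{hq}$ with probability at least $1-h^{-2}$.*

**Lemma E.4** ([12]). *A weighted graph on $n$ vertices with minimum cut $\phi>0$ has at most $n^{2t}$ cuts of weight at most $t\phi$, for each integer $t\ge1$.*

## References

[1] A. Ledent, R. Alves, Y. Lei and M. Kloft. Fine-grained generalisation analysis of inductive matrix completion. NeurIPS, 2021, with supplementary material.

[2] R. Foygel, R. Salakhutdinov, O. Shamir and N. Srebro. Learning with the weighted trace-norm under arbitrary sampling distributions. NeurIPS, 2011.

[3] R. Salakhutdinov and N. Srebro. Collaborative filtering in a non-uniform world: learning with the weighted trace norm. NeurIPS, 2010.

[4] M. Xu, R. Jin and Z.-H. Zhou. Speedup matrix completion with side information: application to multi-label learning. NeurIPS, 2013.

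[5] A. Ledent, R. Alves, Y. Lei, Y. Guermeur and M. Kloft. Generalization bounds for inductive matrix completion in low-noise settings. AAAI, 2023.

[6] Y. Yang and C. Ma. Sample-efficient inductive matrix completion with noise and inexact side-information. arXiv:2605.17189, 2026.

[7] T. Maunu and G. Abreu. A smoothing Newton method for rank-one matrix recovery. arXiv:2507.23017, 2025.

[8] F. Juhász. The asymptotic behaviour of Lovász' ϑ function for random graphs. Combinatorica, 1982.

[9] A. Goel, M. Kapralov and S. Khanna. Perfect matchings via uniform sampling in regular bipartite graphs. SODA, 2009.

[10] J. A. Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 2012.

[11] J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. Annals of Statistics, 2015.

[12] D. R. Karger and C. Stein. A new approach to the minimum cut problem. Journal of the ACM, 1996.

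[13] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
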